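\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathbb R}
\newcommand{\SC}{\operatorname{SC}}

\title{Strategyproof Minimization of Social Cost for Single Facility Location:
$L_\infty$ Space and a Complete Characterization of Finite-Dimensional Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the location of one facility for $n$ agents in a finite-dimensional normed space. The social cost is the sum of the agents' distances to the facility. Lin (2020) derived restrictions on deterministic, unanimous, translation-invariant strategyproof mechanisms in $L_p$ space for $1<p<\infty$. We show that the excluded endpoint $p=\infty$ is a true exception.

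In $L_\infty$ space of any finite dimension, and for any number of agents, selecting the lexicographically smallest minimizer of the social cost is strategyproof. No coalition can make all its members strictly better off. The best approximation ratio is therefore 1, whereas that of the coordinatewise median tends to 3 with the dimension. The same mechanism has ratio at most $2^{1-1/q}$ for the $q$-norm of the costs, for every $1\le q\le\infty$, and no deterministic strategyproof mechanism does better when $n$ is even. In dimension at least three, Lin's continuity and scalability results fail at $p=\infty$, already for two agents.

We then determine every finite-dimensional normed space in which the social cost can be minimized by a strategyproof mechanism for all $n$. These are exactly the $L_1$-sums of spaces from three families: $L_\infty$ spaces, their quotients by the constant vectors, and the zero-sum hyperplanes of $L_1$ spaces. For every other norm, the approximation ratio is bounded away from 1 for all large $n$, even for randomized mechanisms.
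\end{abstract}

\section{Introduction}\label{sec:introduction}

In single facility location, agents report points of a space and a mechanism chooses one point to serve them all. Each agent wants the facility near her true location, and no money is available to reward honest reports. On the line, the median is strategyproof and also minimizes the total distance \cite{Moulin1980,Procaccia2009}. In higher dimensions, whether these two goals are compatible depends on the norm.

For strictly convex norms, strategyproofness is known to be very restrictive. Lin \cite{Lin2020} considers deterministic, unanimous, translation-invariant strategyproof mechanisms in $L_p$ space with $1<p<\infty$. That paper proves that they are scalable and that, for two agents, they are continuous and their outputs satisfy explicit equations. Its arguments use strict convexity and leave out $p=1$ and $p=\infty$. Tang et al.\ show that in strictly convex spaces of dimension at least two, deterministic unanimous group-strategyproof mechanisms are dictatorial \cite{Tang2020}.

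Work on approximation has centered on the coordinatewise median. It minimizes the social cost in $L_1$ space, and hence, after a rotation, in the $L_\infty$ plane. Gravin and Jia determine its worst-case ratio over all dimensions for every $L_p$ norm \cite{Gravin2025}. This ratio increases with $p$, and equals $\sqrt{6\sqrt3-8}$ for $p=2$ and 3 for $p=\infty$. Jia proves that in Euclidean space no deterministic strategyproof mechanism has a better guarantee over all populations and dimensions \cite{Jia2026}. To our knowledge, 3 was the best dimension-free deterministic guarantee in $L_\infty$ space.

These results might suggest that $L_\infty$ is the hardest of the $L_p$ norms. We show that strategyproofness costs nothing there, and we find all norms for which this happens.

\paragraph{Our Contributions.}
In $L_\infty$ space, for every finite dimension and every number of agents, we prove that minimizing the social cost with lexicographic tie-breaking is group-strategyproof (Theorem~\ref{thm:linf}). The mechanism is anonymous, translation-invariant, and computable by linear programming. For every $q$, it approximates the $q$-norm of the costs within $2^{1-1/q}$, which is the best deterministic ratio for an even number of agents (Theorem~\ref{thm:q}). In particular, it attains the maximum-cost bound of 2 in \cite{Lin2020}. A two-agent variant shows that the continuity and scalability results of \cite{Lin2020} do not extend to $p=\infty$ in dimension at least three (Proposition~\ref{prop:irregular}).

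We next consider an arbitrary norm on $\R^m$ and introduce a condition on its dual ball, called the three-level condition. If it holds, the same mechanism is strategyproof (Theorem~\ref{thm:sufficient}). If it fails, there is $\epsilon>0$ such that, for all large $n$, every strategyproof mechanism has social-cost ratio at least $1+\epsilon$ (Theorem~\ref{thm:lower}). This lower bound allows randomization and assumes no symmetry or continuity. Finally, we classify the three-level norms: they are the $L_1$-sums of spaces from three explicit families (Theorem~\ref{thm:main}).

\paragraph{Additional Related Work.}
One of the three families is familiar from budget aggregation, where minimizing total $L_1$ distance on a simplex is strategyproof under suitable tie-breaking \cite{Lindner2008,Goel2019,Freeman2021}. In another family, the minimizers are the tropical Fermat--Weber points studied by B.~Lin and Yoshida \cite{LinYoshida2018}. The ratio $2^{1-1/q}$ on the line is due to Feigenbaum et al.\ \cite{Feigenbaum2017}, and Hastings studies these objectives in multidimensional $L_p$ spaces \cite{Hastings2026}.

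Our exchange inequalities are modeled on those for $L$-convex functions in discrete convex analysis \cite{Murota2003,Kolmogorov2009}. The general version uses Rockafellar's idea of conformal decomposition into elementary vectors \cite{Rockafellar1969}. The classification uses classical theorems on hyperplane arrangements, series-parallel matroids, and zonotopes, which we state where they are needed.

\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Model.}
Fix a norm $\|\cdot\|$ on $\R^m$, where $m\ge1$. We write $x(j)$ for the $j$th coordinate of $x$. A profile $\bm A=(A_1,\ldots,A_n)$ lists the locations of $n\ge2$ agents, and a deterministic mechanism $f$ assigns a point of $\R^m$ to each profile. At the output $W$, agent $i$ has cost $\|A_i-W\|$, and the social cost is
\[
\SC(\bm A,W)=\sum_{i=1}^n\|A_i-W\|.
\]
For $1\le q\le\infty$, let $\SC_q(\bm A,W)$ be the $q$-norm of the vector of costs. The approximation ratio of $f$ for $\SC_q$ is the least $\rho\ge1$ such that $\SC_q(\bm A,f(\bm A))\le\rho\min_W\SC_q(\bm A,W)$ on all profiles. A mechanism is \emph{optimal} if it always minimizes $\SC=\SC_1$.

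\begin{definition}[Strategyproofness and Group-Strategyproofness]
A nonempty set $C$ of agents can manipulate $f$ if there are profiles $\bm A,\bm A'$ that agree outside $C$ and satisfy $\|A_i-f(\bm A')\|<\|A_i-f(\bm A)\|$ for every $i\in C$. The mechanism is strategyproof if no single agent can manipulate it, and group-strategyproof if no set can.
\end{definition}

\begin{definition}[Symmetry Properties]
We call $f$ unanimous if it outputs the common report whenever all reports agree, and anonymous if reordering the reports never changes its output. It is translation-invariant if it commutes with all translations, and scalable if it commutes with multiplication by positive scalars.
\end{definition}

Randomized mechanisms appear only in the lower bound. For them, strategyproofness and approximation refer to expected costs.

\paragraph{Geometric Notation.}
The dual ball is $P=\{a:a\cdot x\le\|x\|\text{ for all }x\}$, so that $\|x\|=\max_{a\in P}a\cdot x$. If $P$ is a polytope and $a,b$ are adjacent vertices, we call the vector $b-a$ an \emph{edge at $a$}. Thus the negative of an edge is an edge. Vertices and edges are those of $P$ unless stated otherwise.

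The $L_1$-sum of normed spaces $X_1,\ldots,X_r$ is their product with the norm $\|x_1\|+\cdots+\|x_r\|$. For $k\ge1$, we define three spaces of dimension $k$:
\begin{align*}
L_\infty^k&=\R^k, & \|x\|&=\max_j|x(j)|;\\
T^k&=\R^{k+1}/\R(1,\ldots,1), & \|x\|&=\max_jx(j)-\min_jx(j);\\
Z^k&=\Big\{x\in\R^{k+1}:\sum_jx(j)=0\Big\}, & \|x\|&=\sum_j|x(j)|.
\end{align*}

\section{Mechanisms in $L_\infty$ Space}\label{sec:linf}

Throughout this section the space is $L_\infty^m$. We first prove that the optimum is group-strategyproof, then bound its cost under other objectives, and finally construct a discontinuous mechanism.

\subsection{An Optimal Mechanism}

\begin{mechanism}[Lexicographic Optimum]\label{mech:lex}
Output the lexicographically smallest minimizer of $\SC(\bm A,\cdot)$.
\end{mechanism}

For any norm, the minimizers form a nonempty compact set, so the mechanism is well defined. It is unanimous, anonymous, translation-invariant, and scalable. In $L_\infty^m$, its output is found by solving $m+1$ linear programs.

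The next lemma moves two candidate outputs toward each other without increasing the sum of their distances to any point.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $W,W'\in\R^m$ and $\tau>0$. Obtain $\delta$ by clipping each coordinate of $W-W'$ to $[-\tau,\tau]$. Then every point $A$ satisfies
\begin{equation}\label{eq:exchange}
\|A-(W-\delta)\|+\|A-(W'+\delta)\|\le\|A-W\|+\|A-W'\|.
\end{equation}
If $\|A-W'\|\le\|A-W\|-\tau$, then also $\|A-(W-\delta)\|\le\|A-W\|-\tau$.
\end{lemma}

\begin{proof}
Put $r=\|A-W\|$ and $r'=\|A-W'\|$. Since \eqref{eq:exchange} is symmetric in $W$ and $W'$, we may assume $r\ge r'$. Let $U=W-\delta$ and $U'=W'+\delta$.

Fix a coordinate $j$, and suppose that $W(j)\ge W'(j)$; the other case is its reflection. Then $U(j)=\max\{W'(j),W(j)-\tau\}$, so
\[
-r'\le U(j)-A(j)\le\max\{r',r-\tau\}.
\]
Hence $\|A-U\|\le\max\{r',r-\tau\}$, which proves the second claim. Each $U'(j)$ lies between $W'(j)$ and $W(j)$ and within $\tau$ of $W'(j)$. Hence $\|A-U'\|\le\min\{r,r'+\tau\}$. The two bounds add up to $r+r'$.
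\end{proof}

\begin{theorem}\label{thm:linf}
In $L_\infty^m$, for every $m\ge1$ and $n\ge2$, Mechanism~\ref{mech:lex} is optimal and group-strategyproof.
\end{theorem}

\begin{proof}
Suppose that $C$ manipulates by changing $\bm A$ to $\bm A'$, and write $W=f(\bm A)$ and $W'=f(\bm A')$. Let $\tau>0$ be the smallest gain of a member of $C$, and take $\delta$ from Lemma~\ref{lem:exchange}. Since $W\ne W'$, we have $\delta\ne0$. For $i\in C$, the lemma and the triangle inequality give
\[
\|A_i-(W-\delta)\|\le\|A_i-W\|-\tau,\qquad
\|A_i'-(W'+\delta)\|\le\|A_i'-W'\|+\tau.
\]
For $i\notin C$, we have $A_i=A_i'$ and apply \eqref{eq:exchange}. Summing over all agents yields
\begin{equation}\label{eq:sum}
\SC(\bm A,W-\delta)+\SC(\bm A',W'+\delta)\le\SC(\bm A,W)+\SC(\bm A',W').
\end{equation}
Both terms on the right are minima. Thus $W-\delta$ is a minimizer for $\bm A$, and $W'+\delta$ is a minimizer for $\bm A'$. The tie-breaking rule now makes both $-\delta$ and $\delta$ lexicographically nonnegative, a contradiction.
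\end{proof}

For comparison, let $m\ge3$. Place $m-3$ agents at the origin, and one agent at each of the $m$ vectors with one coordinate $-1$ and all others $1$. The coordinatewise median is $(1,\ldots,1)$ and has social cost $3m-3$, while the origin has social cost $m$.

\subsection{Tight Bounds for Other Objectives}

\begin{lemma}\label{lem:matching}
Let $W$ minimize $\SC(\bm A,\cdot)$ in $L_\infty^m$, and put $c_i=\|A_i-W\|$. There is a permutation $\sigma$ of the agents such that $c_i+c_{\sigma(i)}=\|A_i-A_{\sigma(i)}\|$ for every $i$.
\end{lemma}

\begin{proof}
Call $i,j$ partners if $c_i+c_j=\|A_i-A_j\|$, allowing $i=j$. If the permutation does not exist, Hall's theorem gives a set $I$ whose set $J$ of partners satisfies $|J|<|I|$. Put
\[
r_i=c_i-\tau\bm1_I(i)+\tau\bm1_J(i).
\]
If one of two partners is in $I$, the other is in $J$. Hence $r_i+r_j\ge\|A_i-A_j\|$ for partners. For small $\tau>0$, this also holds for all other pairs, and $i=j$ gives $r_i\ge0$. The cubes with centers $A_i$ and radii $r_i$ therefore intersect pairwise. Pairwise intersecting intervals have a common point, so the cubes do too. This point has social cost at most $\sum_ir_i<\sum_ic_i$, a contradiction.
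\end{proof}

\begin{theorem}\label{thm:q}
In $L_\infty^m$, for every $m\ge1$, $n\ge2$, and $1\le q\le\infty$, Mechanism~\ref{mech:lex} has approximation ratio at most $2^{1-1/q}$ for $\SC_q$. If $n$ is even, no deterministic strategyproof mechanism has a smaller ratio.
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:matching}, and let $o_i$ be the costs at any other point. The triangle inequality gives $c_i+c_{\sigma(i)}\le o_i+o_{\sigma(i)}$, which settles $q=\infty$. For finite $q$,
\[
2\sum_ic_i^q\le\sum_i(c_i+c_{\sigma(i)})^q\le\sum_i(o_i+o_{\sigma(i)})^q\le2^q\sum_io_i^q.
\]

The lower bound is the standard argument of \cite{Procaccia2009,Feigenbaum2017,Lin2020}. Place half of the agents at $A$ and half at $B\ne A$, and name the points so that the output $W$ differs from $B$. Move the agents at $A$ to $W$ in turn. The output stays at $W$, since otherwise the agent just moved would gain by repeating her old report. At the final profile, the cost of $W$ is $2^{1-1/q}$ times that of the midpoint of $W$ and $B$.
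\end{proof}

For $q=\infty$, the lower bound holds for every $n\ge2$ by \cite[Lemma 7]{Lin2020}.

\subsection{Failure of Continuity and Scalability}

With two agents, only the first coordinate needs consistent tie-breaking.

\begin{mechanism}[Switching Corner]\label{mech:corner}
For reports $A,B$, put $D=\|A-B\|$ and $h=\frac12(A(1)+B(1)-D)$. Consider the box
\[
Q=\{W:W(1)=h,\ \|A-W\|\le A(1)-h,\ \|B-W\|\le B(1)-h\}.
\]
Output its coordinatewise smallest point if $D\le2$, and its coordinatewise largest point otherwise.
\end{mechanism}

The box is nonempty. Indeed, the two radii are nonnegative and add up to $D$, and $h$ is the lowest first coordinate of both cubes.

\begin{proposition}\label{prop:irregular}
In $L_\infty^m$ with $m\ge3$, the two-agent Mechanism~\ref{mech:corner} is deterministic, unanimous, anonymous, translation-invariant, and strategyproof. It is neither continuous nor scalable.
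\end{proposition}

\begin{proof}
The first four properties follow from the definition. Whatever the agent at $A$ reports, the output $W'$ satisfies $\|B-W'\|\le B(1)-W'(1)$. With $D$ and $h$ computed from the true profile, we obtain
\[
2\|A-W'\|\ge\big(A(1)-W'(1)\big)+\big(D-\|B-W'\|\big)\ge D+A(1)-B(1)=2(A(1)-h).
\]
Her truthful cost is at most $A(1)-h$, so she cannot gain. The other agent is symmetric.

For $A=(0,-\tau,0,\ldots,0)$ and $B=-A$ with $\tau>0$, the box is $\{-\tau\}\times\{0\}\times[-\tau,\tau]^{m-2}$. The third output coordinate is $-\tau$ for $\tau\le1$ and $\tau$ for $\tau>1$. This violates both continuity and scalability.
\end{proof}

\section{A Necessary and Sufficient Condition}\label{sec:condition}

We now allow any norm on $\R^m$. The following condition isolates the property of $L_\infty$ that makes an exchange possible.

\begin{definition}[Three-Level Norms]\label{def:three}
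Suppose that the dual ball $P$ is a polytope. An \emph{axis} is a vector $v$ with $\|v\|=1$ that is orthogonal to $m-1$ linearly independent edges. A norm is \emph{three-level} if $P$ is a polytope and $a\cdot v\in\{-1,0,1\}$ for every vertex $a$ and every axis $v$.
\end{definition}

The edges defining an axis need not lie in a common face. Every vertex of the unit ball is normal to a facet of $P$ and is therefore an axis. Consequently, $c\in P$ if and only if $|c\cdot v|\le1$ for all axes $v$.

\subsection{Sufficiency}

\begin{lemma}\label{lem:general-exchange}
Suppose that the norm is three-level and $\|B-W'\|<\|B-W\|$. There is $\delta\ne0$ such that \eqref{eq:exchange} holds for every $A$, and $\|B-(W-\delta)\|=\|B-W\|-\|\delta\|$.
\end{lemma}

\begin{proof}
Put $z=W-W'$ and
\[
K=\{x:e\cdot x\ge0\text{ for every edge }e\text{ with }e\cdot z\ge0\}.
\]
This is a pointed polyhedral cone, and its extreme rays are spanned by axes. Hence $z=\sum_k\lambda_kv_k$ for some axes $v_k\in K$ and numbers $\lambda_k>0$.

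Let $F$ be the face of $P$ that maximizes the pairing with $W-B$. Every $a\in F$ satisfies $a\cdot z\ge\|W-B\|-\|W'-B\|>0$. Choose a vertex $a$ of $F$ minimizing $a\cdot z$. Some $v_k$ has $a\cdot v_k>0$, and hence $a\cdot v_k=1$. Each edge $e$ of $F$ at $a$ has $e\cdot z\ge0$, and thus $e\cdot v_k\ge0$. It follows that $b\cdot v_k=1$ for all $b\in F$. For sufficiently small $\tau\in(0,\lambda_k]$, the vector $\delta=\tau v_k$ therefore satisfies $\|W-B-\delta\|=\|W-B\|-\tau$.

The norm is piecewise linear, and its gradient jumps by an edge $e$ across a wall orthogonal to $e$. Its distributional Hessian is thus $\sum_e(e\otimes e)\mu_e$ for nonnegative measures $\mu_e$. For $x,y\in K$, every edge satisfies $(e\cdot x)(e\cdot y)\ge0$, so the mixed derivative in directions $x,y$ is nonnegative. Integration gives
\[
\|u+x\|+\|u+y\|\le\|u+x+y\|+\|u\|\qquad\text{for all }u.
\]
Taking $u=W'-A$, $x=\delta$, and $y=z-\delta$ proves \eqref{eq:exchange}.
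\end{proof}

\begin{theorem}\label{thm:sufficient}
For every three-level norm and every $n\ge2$, Mechanism~\ref{mech:lex} is strategyproof.
\end{theorem}

\begin{proof}
Suppose that agent $i$ gains by changing the output from $W$ to $W'$. Apply Lemma~\ref{lem:general-exchange} with $B=A_i$. With $C=\{i\}$ and $\tau=\|\delta\|$, the proof of Theorem~\ref{thm:linf} gives \eqref{eq:sum} and the same contradiction.
\end{proof}

\subsection{A Lower Bound for All Other Norms}

The idea is that a large population can simulate a quadratic objective. Degenerate quadratics then confine the facility to a line, on which the three levels can be read off.

\begin{theorem}\label{thm:lower}
If a norm on $\R^m$ is not three-level, there are $\epsilon>0$ and $n_0$, depending on the norm, such that every strategyproof mechanism for $n\ge n_0$ agents has social-cost ratio at least $1+\epsilon$. This includes randomized mechanisms.
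\end{theorem}

\begin{proof}
Suppose instead that there are strategyproof mechanisms whose ratios tend to 1 along a sequence $n\to\infty$. We prove that the norm is three-level. Write $\nu(x)=\|x\|$.

\textbf{Step 1: Pass to weighted populations and their limits.}

Let $G(x)=\sum_j\lambda_j\|x-B_j\|$ be a finite sum with positive weights, and put $G_A(x)=G(x)+\|x-A\|$. We claim that there are no points $A,A'$ for which every minimizer of $G_{A'}$ is strictly closer to $A$ than every minimizer of $G_A$.

Put $\Lambda=1+\sum_j\lambda_j$. Place $\lfloor\lambda_jn/\Lambda\rfloor$ agents at $B_j$ and the rest at $A$, and let $W_n$ be the output. Define $W_n'$ in the same way with $A'$ in place of $A$. Multiplied by $\Lambda/n$, the first social cost is $(1+o(1))G_A$, uniformly in the output. Hence $\mathbb E\,G_A(W_n)\to\min G_A$. Since $G_A$ is convex and coercive, the expected distance from $W_n$ to its compact set of minimizers tends to zero. The same holds for $W_n'$ and $G_{A'}$. On the other hand, changing the reports from $A$ to $A'$ one at a time and applying strategyproofness at each step gives $\mathbb E\|A-W_n\|\le\mathbb E\|A-W_n'\|$. This proves the claim.

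Let $\mathcal G$ be the closure, under locally uniform convergence, of these functions $G$ plus arbitrary constants. If convex functions converge locally uniformly to a function with a unique minimizer, their minimizers converge to it. Thus, for $G\in\mathcal G$,
\begin{equation}\label{eq:limit}
\text{if $G_A$ and $G_{A'}$ have unique minimizers $W$ and $W'$, then }\|A-W\|\le\|A-W'\|.
\end{equation}

\textbf{Step 2: Test quadratic functions.}

The class $\mathcal G$ is a closed convex cone, and it is preserved by translations and positive dilations of the argument. Let $S$ be the set of gradients of $\nu$ at its points of differentiability. Then $S=-S$, and the closed convex hull of $S$ is $P$. If $a=\nabla\nu(y)$, then
\begin{equation}\label{eq:far}
\|x+Ry\|-\|Ry\|\longrightarrow a\cdot x\qquad(R\to\infty).
\end{equation}
Hence $\mathcal G$ contains all linear functions.

Let $\mathcal H$ be the closed convex cone of positive semidefinite forms $H$ for which $x\mapsto\frac12H(x,x)$ belongs to $\mathcal G$. For smooth compactly supported $\varphi\ge0$, the function $g(x)=\int\|x+y\|\varphi(y)\,dy$ is smooth and belongs to $\mathcal G$. So does $\tau^{-2}(g(\tau x)-g(0)-\tau\nabla g(0)\cdot x)$. Letting $\tau\to0$ shows that
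\[
\int\varphi\,d(\nabla^2\nu)\in\mathcal H,
\]
where $\nabla^2\nu$ is the Hessian measure of $\nu$. This form is positive definite if $\varphi(0)>0$, because $\nu$ is not affine on any segment centered at the origin. In particular, positive definite forms are dense in $\mathcal H$.

We claim that every positive definite $H\in\mathcal H$ satisfies
\begin{equation}\label{eq:inverse}
H^{-1}(a,b)\le H^{-1}(a,a)\qquad\text{for all }a,b\in S.
\end{equation}
Write $a=\nabla\nu(y)$ and take
\[
G(x)=\tfrac12H(x,x)-a\cdot x,\qquad A=-Ry,\qquad A'=H^{-1}(a-b).
\]
The strictly convex function $G_A$ has gradient zero at the origin. Since $\nabla G(A')=-b\in P$, the unique minimizer of $G_{A'}$ is $A'$. Now \eqref{eq:limit} gives $\|Ry\|\le\|A'+Ry\|$ for all $R>0$. By \eqref{eq:far}, we obtain $a\cdot A'\ge0$, which is \eqref{eq:inverse}.

\textbf{Step 3: Descend to subspaces.}

For a nonzero subspace $K$, let $\mathcal H_K$ be the closure of the set of restrictions to $K$ of forms in $\mathcal H$. Call $K$ \emph{good} if \eqref{eq:inverse} holds for every positive definite $H\in\mathcal H_K$, with $a,b$ restricted to $K$. The whole space is good.

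If $K$ is good and $M\in\mathcal H_K$ has a nonzero kernel $K'$, then $K'$ is good. Indeed, for positive definite $H\in\mathcal H$,
\[
(H|_K+RM)^{-1}(c,c)=\max_{x\in K}\big(2c\cdot x-H(x,x)-RM(x,x)\big)\longrightarrow(H|_{K'})^{-1}(c,c)
\]
as $R\to\infty$, for every $c$. Polarization gives \eqref{eq:inverse} for $H|_{K'}$, and density gives it for all positive definite forms in $\mathcal H_{K'}$.

Next, every good subspace $K$ of dimension at least two is spanned by good proper subspaces. Let $\mu$ be the Hessian measure of $\nu|_K$. Its support spans $K$. Otherwise $\nu|_K$ would be linear on a closed half-space, whose boundary contains a line. For every test function $\varphi\ge0$ on $K$, we have $\int\varphi\,d\mu\in\mathcal H_K$. To see this, multiply $\varphi$ by an approximate identity on a complement of $K$, integrate by parts along $K$, and use the continuity of $\nu$.

Now fix $y\ne0$ in the support of $\mu$. Choose test functions that are positive at $y$ and whose supports shrink to $y$, and normalize the resulting forms to have trace one. A subsequence converges to a nonzero $M\in\mathcal H_K$. Homogeneity of $\nu$ gives $d\mu(x)\,x=0$, so $My=0$. Thus $y$ lies in the good proper subspace $\ker M$.

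\textbf{Step 4: Obtain the three levels.}

By induction on dimension, $\R^m$ is spanned by good lines. If $\R v$ is good and $\|v\|=1$, then \eqref{eq:inverse} reads $(a\cdot v)(b\cdot v)\le(a\cdot v)^2$. Since $S=-S$, all nonzero values of $a\cdot v$ on $S$ have the same modulus, which must be 1. Hence $S$ has at most $3^m$ elements, and $P$ is a polytope with vertex set $S$.

For adjacent vertices $a,b$, the norm equals $\max\{a\cdot x,b\cdot x\}$ near some point where the two terms agree. Step 2 therefore gives $e\otimes e\in\mathcal H$ for every edge $e$. The line through an axis is the kernel of a sum of such forms, so it is good. The norm is three-level.
\end{proof}

\section{Characterization of Three-Level Norms}\label{sec:classification}

It remains to list the norms in Definition~\ref{def:three}. We check the examples, describe the edges at a vertex by a series-parallel network, and then distinguish two kinds of edges.

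\begin{lemma}\label{lem:examples}
The spaces $L_\infty^k$, $T^k$, and $Z^k$ are three-level. An $L_1$-sum is three-level if and only if every summand is.
\end{lemma}

\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$. In $L_\infty^k$, the vertices are the functionals $\pm x(j)$. An axis is determined up to scale by equations $v(i)=\pm v(j)$. Its sign vector satisfies the same equations, so $v\in\{-1,0,1\}^k$.

In $T^k$, we have $P=\Delta-\Delta$, where $\Delta$ is the simplex of coordinate functionals. The vertices are the functionals $x(i)-x(j)$, and the edges are parallel to these. An axis is therefore the indicator of a set, modulo constants.

In $Z^k$, the vertices have the form $\sum_j\pm x(j)$, and the edges are parallel to coordinate functionals. An axis has exactly two nonzero coordinates, equal to $\frac12$ and $-\frac12$. In all three cases, every pairing lies in $\{-1,0,1\}$.

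The dual ball of an $L_1$-sum is the product of the dual balls. Its edges are those of the factors, so its axes are those of the summands. This proves the last claim.
\end{proof}

\subsection{The Edges at a Vertex}

Until Theorem~\ref{thm:main}, fix a three-level norm with $m\ge2$. We use the definition in the following form:
\begin{equation}\label{eq:star}
\begin{gathered}
\text{if $a\cdot v=1$ for a vertex $a$, and $v$ is orthogonal to}\\
\text{$m-1$ independent edges, then $v$ is an axis.}
\end{gathered}
\end{equation}
Edges take integer values between $-2$ and $2$ on axes. An edge is \emph{long} if it takes the value 2 on some axis, and \emph{short} otherwise. The facet of the unit ball corresponding to a vertex $a$ is
\[
F_a=\{v:a\cdot v=1,\ e\cdot v\le0\text{ for every edge $e$ at }a\}.
\]

A \emph{network} is a single arc from a source $s$ to a sink $t$, or a series or parallel composition of networks. A \emph{path} means a simple $s$--$t$ path; in a network it is automatically directed. A \emph{potential} is a function on the nodes, modulo constants. A \emph{cut} is the set of arcs between a node set $U$ and its complement, where $t\in U$, $s\notin U$, and both sets induce connected subgraphs. We identify it with the potential $\bm1_U$. A cut of a series composition is a cut of one part, and a cut of a parallel composition consists of one cut of each part. Thus every arc lies in a cut, and all arcs of a cut enter $U$.

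\begin{lemma}\label{lem:network}
For every vertex $a$, there is a network $\Gamma_a$ with $m+1$ nodes whose arcs are the edges at $a$, and a linear identification of $\R^m$ with its potentials, such that
\[
a\cdot v=v(t)-v(s),\qquad e\cdot v=\ell_e\,\big(v(x)-v(y)\big)\quad\text{for each arc $e$ from $x$ to $y$}.
\]
Here $\ell_e=1$ if $e$ is short and $\ell_e=2$ if $e$ is long. The vertices of $F_a$ are the cuts.
\end{lemma}

\begin{proof}
Consider the arrangement in $\{v:a\cdot v=1\}$ formed by the hyperplanes orthogonal to the edges at $a$. By \eqref{eq:star}, all its vertices lie in $F_a$. Hence $F_a$ is its only bounded region. Let $\mathcal M$ be the linear matroid of $a$ and the edges at $a$. We use four classical results.
\begin{enumerate}
\item The number of bounded regions of this arrangement is the beta invariant $\beta(\mathcal M)$ \cite{Zaslavsky1975}.
\item A matroid with at least two elements and $\beta=1$ is the cycle matroid of a 2-connected series-parallel graph \cite{Brylawski1971}.
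\item Deleting any edge $st$ from such a graph leaves a two-terminal series-parallel graph with terminals $s,t$ \cite{Duffin1965}.
\item A real representation of a graphic matroid is unique up to a linear isomorphism and rescaling of the individual vectors \cite{BrylawskiLucas1976}.
\end{enumerate}
Deleting the graph edge that represents $a$ gives $\Gamma_a$ and the displayed formulas, with some real numbers $\ell_e\ne0$. The vertices of the arrangement are exactly the cuts, so these are the vertices of $F_a$.

A cut $v$ containing $e$ has $(a+e)\cdot v=1-\ell_e$. Hence $\ell_e\in\{1,2\}$, and $e$ is long if $\ell_e=2$. Conversely, an axis $v$ with $e\cdot v=-2$ has $a\cdot v=1$ and lies in $F_a$, where $e\cdot v\ge-\ell_e$.
\end{proof}

Write $\hat e=e/\ell_e$. We record three consequences.
\begin{itemize}
\item[(N1)] The vectors $\hat e$ along a path add up to $-a$. Conversely, if $a$ is a combination of independent arcs with all coefficients nonzero, those arcs form a path. The values $e\cdot v$ on a spanning tree can be prescribed freely.
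\item[(N2)] No edge at $a$ is a positive combination of other edges at $a$. Hence a path together with one more arc contains no cycle. Split every parallel composition into as many parts as possible, and call these its \emph{branches}. Each branch is then a series composition of at least two networks. The whole of $\Gamma_a$ is a series composition of one or more \emph{blocks}, each a single arc or a parallel composition.
\item[(N3)] Two edges at $a$ lie in a common two-dimensional face exactly when some potential is constant on those two arcs and strictly increasing on all others. This holds for arcs in different branches of a parallel composition. Indeed, for each of the two arcs there is a potential that is constant on it and strictly increasing elsewhere. Restrict these to the two branches, rescale them, and insert them into a strictly increasing potential.
\end{itemize}

\subsection{Long Edges}

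\begin{lemma}\label{lem:long}
If there is a long edge, the space is $L_\infty^m$ or has some $L_\infty^k$ as an $L_1$-summand.
\end{lemma}

\begin{proof}
\textbf{Step 1: A long edge takes only the values $0,\pm2$ on vertices of the unit ball.}

Otherwise, a long edge $e$ has $0<e\cdot v<2$ at a vertex $v$ of the unit ball. Since the maximum is 2, an adjacent vertex $v'$ has $e\cdot v'>e\cdot v$. The line through $v,v'$ contains a point $v''$ with $e\cdot v''=0$, which lies outside the unit ball. The face of $P$ dual to $[v,v']$ has dimension $m-2$. Its vertices pair to 1 with $v''$, and its edges together with $e$ include $m-1$ independent edges orthogonal to $v''$. This contradicts \eqref{eq:star}.

\textbf{Step 2: Determine the block containing a long edge.}

Let $e=b-a$ be long. Suppose that its block in $\Gamma_a$ is a parallel composition, and let $g$ be an arc in another branch of that block. We show that $\hat g-\hat e$ is parallel to an edge.

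By Step 1, each vertex $v$ of $F_b$ has $a\cdot v=\pm1$. If $a\cdot v=1$, then $\hat e\cdot v=0$ and $\hat g\cdot v\le0$. If $a\cdot v=-1$, then $-v$ is a cut, $\hat e\cdot v=1$, and $\hat g\cdot v\le1$. Thus $\hat g-\hat e$ is nonpositive on $F_b$. It vanishes at the points of $F_a$ orthogonal to $e$ and $g$, which lie in $F_b$ and span a space of dimension $m-2$ by (N3). It also vanishes at the negative of a cut containing both $e$ and $g$, which is a point of $F_b$ outside that space. Hence it defines a facet of $F_b$ and is parallel to an edge at $b$.

Take a path through the other branch, and let $g_1,\ldots,g_k$ be its arcs in that branch, where $k\ge2$. By (N2), this path and $e$ extend to a spanning tree. Define $v$ by
\[
\hat e\cdot v=\hat g_1\cdot v=\cdots=\hat g_k\cdot v=-\frac1k,
\]
with value zero on the other tree arcs. Then $a\cdot v=1$, and $v$ is orthogonal to the $k$ vectors $\hat g_i-\hat e$ and to $m-k-1$ tree arcs. By \eqref{eq:star}, it is an axis. Now $b\cdot v=1-2/k$ forces $k=2$, and $(a+g_i)\cdot v=1-\ell_{g_i}/2$ forces $g_i$ to be long. So every other branch consists of two long arcs in series. Repeating the argument with $g_1$ in place of $e$ gives the same conclusion for the branch of $e$.

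\textbf{Step 3: Split the space.}

The block of $e$ is now a single long arc, or consists of $r$ branches $\{g_j,h_j\}$ of long arcs. Let $X_1$ be the space of potentials constant on every other block, and $X_2$ the space of potentials constant on this block. Then $\R^m=X_1\oplus X_2$.

Let $v$ be a vertex of the unit ball. If $a\cdot v=0$, every edge $g$ at $a$ has $|g\cdot v|\le1$, so Step 1 gives $v\in X_2$. Otherwise $v$ or $-v$ is a cut, and it lies in $X_1$ or $X_2$. The space is therefore the $L_1$-sum of $X_1$ and $X_2$. The unit ball of $X_1$ is the convex hull of the cuts of the block and their negatives. For a single arc this is a segment. Otherwise it is the cube $[-1,1]^{r+1}$ in the coordinates $a\cdot v$ and $(\hat g_j-\hat h_j)\cdot v$.
\end{proof}

\subsection{Short Edges}

\begin{lemma}\label{lem:short}
If all edges are short and the space is not an $L_1$-sum of two nonzero spaces, it is isometric to $T^m$ or $Z^m$.
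\end{lemma}

\begin{proof}
Since all edges are short, a vector orthogonal to $m-1$ independent edges is an axis as soon as some edge pairs with it to $\pm1$. In particular, the dual basis of any basis of edges consists of axes.

\textbf{Step 1: A nonzero integer combination of vertices that lies in $P$ is a vertex.}

The edges cannot be divided into two nonempty classes with independent spans. Otherwise $\R^m=X_1\oplus X_2$, with each edge orthogonal to $X_1$ or to $X_2$. A vertex maximizing the pairing with $x_1+x_2$ would then maximize it with both $x_1$ and $x_2$, giving an $L_1$-sum. Thus the linear matroid of the edges is connected, and it stays connected when any nonzero vector $c$ is added.

Let $c\ne0$ be an integer combination of vertices that lies in the relative interior of a face with an edge $e$. We allow this face to be $P$. By connectedness, some circuit contains both $c$ and $e$. Remove $c$ from it and extend the rest to a basis of edges. The axis $v$ dual to $e$ has $e\cdot v=1$ and $c\cdot v\ne0$. Since $c\cdot v$ is an integer, it equals $\pm1$. The pairing with $v$ is then constant on the face, contradicting $e\cdot v=1$.

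\textbf{Step 2: Identify the two-dimensional faces.}

In any basis of edges, every edge has coordinates in $\{-1,0,1\}$. Let $e,g$ be the two edges at a vertex $a$ of a two-dimensional face. All its edges are among $\pm e,\pm g,\pm(e+g),\pm(e-g)$. The last two directions cannot both occur, because $e$ is half of the sum of $e+g$ and $e-g$. In a tour of the boundary, the edges whose directions occur only once must add up to zero, so there are either none or three of them. The face is therefore a triangle, a parallelogram, or a hexagon with center $a+e+g$.

By Step 1, the center of such a hexagon is zero. In that case $m=2$, the vertices are $\pm e,\pm g,\pm(e+g)$, and the space is $T^2$. This is the only possibility for $m=2$, since a parallelogram gives an $L_1$-sum. Assume from now on that $m\ge3$, so there are no hexagons.

Say that two edges $e,g$ at $a$ \emph{form a triangle} or \emph{form a parallelogram} if they lie in a face of that type. In the first case, $g-e$ is an edge at $a+e$. In the second, $g$ is an edge at $a+e$, and $a+e+g$ is a vertex. We claim:
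\begin{itemize}
\item[(T)] Two arcs of a path never form a triangle, and no arc forms triangles with two arcs of one path.
\end{itemize}
Suppose that arcs $g,h$ of a path form a triangle, or that both form triangles with an arc $e$ off the path. Extend the path, together with $e$ in the second case, to a spanning tree. Let $v$ have value $-\frac12$ on $g,h$, and on $e$ in the second case, and value zero on the other tree arcs. Then $a\cdot v=1$. The other tree arcs, together with $g-h$ or with $g-e$ and $h-e$, are $m-1$ independent edges orthogonal to $v$. Thus $v$ is an axis on which $g$ is not an integer, a contradiction.

\textbf{Step 3: Determine the shape of each network.}

First, no parallel composition lies inside a branch of another. Suppose otherwise, and take $e,g$ in different branches of the inner composition. The outer branch is a series composition. Choose a cut containing $e$ and $g$ in one of its parts, and any cut in another part. Let $U$ be the set of nodes between these two cuts. It is connected, and its complement is connected through another outer branch. Hence $v=\bm1_U$ is an axis, with $a\cdot v=0$ and $e\cdot v=g\cdot v=\pm1$. It follows that $a+e+g\notin P$, so $e,g$ form a triangle by (N3). This holds for every $g$ in its branch, contradicting (T) and (N2).

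Thus every block is a single arc or a \emph{theta}: a parallel composition of at least two branches, each consisting of at least two arcs in series. By (N3) and (T), any two arcs of a branch with at least three arcs form a parallelogram.

Let $\pi_1,\pi_2$ be two branches of a theta, and put
\[
c=a+\sum_{h\in\pi_1}h=a+\sum_{h\in\pi_2}h.
\]
Choose $e\in\pi_1$ and $g\in\pi_2$ that form a triangle if such a pair exists, and choose them arbitrarily otherwise. By (T), any two arcs of $J=\{e\}\cup(\pi_2\setminus\{g\})$ form a parallelogram. We check that
\[
c+e-g=a+\sum_{h\in J}h\in P.
\]
Let $v$ be an axis. If $a\cdot v=0$, two arcs of $J$ cannot have the same nonzero value, since their sum with $a$ is a vertex. If $a\cdot v=1$, the potential $v$ is nondecreasing, and the arcs of $J$ in each of the two branches contribute between $-1$ and $0$. The case $a\cdot v=-1$ follows by changing sign. In all cases the pairing lies in $[-1,1]$.

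Symmetrically, $c-e+g\in P$. Thus $c$ lies in $P$ and is not a vertex, and Step 1 gives $c=0$. By (N1), the branch $\pi_1$ is an entire path. We conclude that every $\Gamma_a$ is a single path or a single theta.

\textbf{Step 4: Without triangles, the space is $Z^m$.}

A polytope whose two-dimensional faces are all centrally symmetric is a zonotope \cite[Section 7.3]{Ziegler1995}. Hence $\|v\|=\frac12\sum_i|g_i\cdot v|$, where the $g_i$ are the edges up to sign. Each axis therefore pairs nontrivially with exactly two of them. Let $g_1,\ldots,g_m$ be a basis. Its dual axes show that each basis vector occurs in the expansion of exactly one remaining $g_i$, with coefficient $\pm1$. By connectedness, there is only one remaining vector $g_0$. After changing signs, $g_0+\cdots+g_m=0$. The map $v\mapsto\frac12(g_i\cdot v)_{i=0}^m$ is then an isometry onto $Z^m$.

\textbf{Step 5: With a triangle, the space is $T^m$.}

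We compare the networks at adjacent vertices. Suppose that $\Gamma_a$ is a theta, let $e$ be an arc, and put $b=a+e$. If $g$ lies in a two-dimensional face with $e$, let $g'\in\{g,g-e\}$ be the edge of that face at $b$ other than $-e$. Take a branch $\pi$ that either avoids $e$ or has at least three arcs. By (N1) and (T),
\[
-b=\sum_{g\in\pi\setminus\{e\}}g'+\kappa\,(-e),
\]
where $\kappa=0$ if $\pi$ contains $e$ or an arc forming a triangle with $e$, and $\kappa=1$ otherwise. The arcs on the right are independent by (N2), so they form a path $\pi'$ of $\Gamma_b$. Different branches give different paths, and hence different branches of $\Gamma_b$.

Suppose that $\Gamma_a$ has at least three branches. Let $e\in\pi_1$, and let $g\in\pi_2$ and $h\in\pi_3$ both form parallelograms with $e$. Then $g,h$ lie in different branches of $\Gamma_b$. The point $b+g+h=a+e+g+h$ is not in $P$, because it pairs to $-2$ with a cut of $\Gamma_a$ containing all three arcs. Consequently,
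\begin{equation}\label{eq:triangle}
\text{$g$ and $h$ form a triangle at $b$.}
\end{equation}
By (T) at $a$, such a $g$ exists. By (T) at $b$, there is then at most one such $h$. Since at most one arc of $\pi_3$ forms a triangle with $e$, this branch has exactly two arcs, one of each type. This conclusion holds for every arc $e$ and every branch avoiding it.

Now choose $a$ to be a vertex of a triangular face, and $e$ an edge of that face at $a$. By (T), $\Gamma_a$ is a theta and the two edges of the triangle lie in different branches. Suppose that there are only two branches, with $e\in\pi_1$. If $\pi_1$ had at least three arcs, $\pi_1'$ and $\pi_2'$ would both avoid $-e$, so $\Gamma_b$ would have at least three branches. By the preceding paragraph, $-e$ would form a triangle with an arc of $\pi_1'$. But those faces are parallelograms by (T). Hence $\pi_1$ has two arcs, and by symmetry so does $\pi_2$.

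In either case, $\Gamma_a$ has $m-1$ branches $\{g_j,h_j\}$, where $g_1=e$ and, for $j\ge2$, the arc $g_j$ forms a triangle with $e$ and $h_j$ forms a parallelogram with $e$. Each $g_j-g_1$ with $j\ge2$ is an edge. So is $g_j-g_k=h_k-h_j$ for distinct $j,k\ge2$, by \eqref{eq:triangle}. The network $\Gamma_b$ contains the $m-2$ branches $\{g_j-e,h_j\}$ with $j\ge2$, and a further branch containing $-e$. As it has $m+1$ nodes, this last branch has two arcs. Its second arc is $-b+e=-a$, so $a$ is also an edge.

Identify $\R^m$ with $\R^{m+1}$ modulo constants through
\[
y(0)=0,\qquad y(j)=-g_j\cdot v\quad(1\le j<m),\qquad y(m)=a\cdot v.
\]
We have shown that every functional $y(i)-y(j)$ with $i\ne j$ is an edge. Thus the indicator of every nonempty proper subset of the coordinates is an axis. The coefficients of a vertex add up to zero, and all their subset sums lie in $\{-1,0,1\}$. Every vertex therefore has the form $y(i)-y(j)$. Conversely, these functionals lie in $P$, because they are short edges. The norm is $\max_jy(j)-\min_jy(j)$.
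\end{proof}

\subsection{The Complete List}

\begin{theorem}\label{thm:main}
For a finite-dimensional real normed space, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $n\ge2$, there is an optimal deterministic strategyproof mechanism.
\item[(ii)] Along some sequence $n\to\infty$, there are strategyproof mechanisms, possibly randomized, whose social-cost ratios tend to 1.
\item[(iii)] The norm is three-level.
\item[(iv)] The space is linearly isometric to an $L_1$-sum of spaces of the forms $L_\infty^k$, $T^k$, and $Z^k$.
\end{enumerate}
When these conditions hold, Mechanism~\ref{mech:lex} is optimal and strategyproof.
\end{theorem}

\begin{proof}
Statement (i) implies (ii), which implies (iii) by Theorem~\ref{thm:lower}. Theorem~\ref{thm:sufficient} gives (i) and the last sentence from (iii). Lemma~\ref{lem:examples} gives (iii) from (iv).

Finally, assume (iii) and write the space as an $L_1$-sum of spaces that cannot be split further. Each is three-level by Lemma~\ref{lem:examples}. A summand of dimension one is $L_\infty^1$, and Lemmas~\ref{lem:long} and~\ref{lem:short} identify the others.
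\end{proof}

Among the $L_p$ spaces of dimension at least two, the list contains exactly $p=1$ and $p=\infty$, the two cases excluded from the structural results of \cite{Lin2020}.

\section{Conclusion}\label{sec:conclusion}

In $L_\infty$ space, one group-strategyproof mechanism minimizes the social cost and has the same guarantees for all $q$-norm objectives as the median has on the line. In dimension at least three, strategyproofness and translation invariance no longer imply continuity or scalability. Among all finite-dimensional norms, exact optimization is strategyproof for every number of agents only in $L_1$-sums of three families of spaces. Our lower bound for the remaining norms gives no explicit constant and applies only to large populations. We leave open its quantitative form, the classification for a fixed number of agents, and whether continuity and scalability persist at $p=1$.

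\begin{thebibliography}{99}

\bibitem{Brylawski1971}
T.~H. Brylawski. A combinatorial model for series-parallel networks. \emph{Transactions of the American Mathematical Society}, 154:1--22, 1971.

\bibitem{BrylawskiLucas1976}
T.~H. Brylawski and D.~Lucas. Uniquely representable combinatorial geometries. In \emph{Teorie Combinatorie}, pages 83--104. Accademia Nazionale dei Lincei, 1976.

\bibitem{Duffin1965}
R.~J. Duffin. Topology of series-parallel networks. \emph{Journal of Mathematical Analysis and Applications}, 10:303--318, 1965.

\bibitem{Feigenbaum2017}
I.~Feigenbaum, J.~Sethuraman, and C.~Ye. Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs. \emph{Mathematics of Operations Research}, 42(2):434--447, 2017.

\bibitem{Freeman2021}
R.~Freeman, D.~M. Pennock, D.~Peters, and J.~Wortman Vaughan. Truthful aggregation of budget proposals. \emph{Journal of Economic Theory}, 193:105234, 2021.

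\bibitem{Goel2019}
A.~Goel, A.~K. Krishnaswamy, S.~Sakshuwong, and T.~Aitamurto. Knapsack voting for participatory budgeting. \emph{ACM Transactions on Economics and Computation}, 7(2), 2019.

\bibitem{Gravin2025}
N.~Gravin and J.~Jia. Approximation guarantees of median mechanism in $\R^d$. arXiv:2502.08578, 2025.

\bibitem{Hastings2026}
J.~Hastings. Strategic facility location with $p$-norm social costs. arXiv:2606.12187, 2026.

\bibitem{Jia2026}
J.~Jia. Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394, 2026.

\bibitem{Kolmogorov2009}
V.~Kolmogorov and A.~Shioura. New algorithms for convex cost tension problem with application to computer vision. \emph{Discrete Optimization}, 6(4):378--393, 2009.

\bibitem{LinYoshida2018}
B.~Lin and R.~Yoshida. Tropical Fermat--Weber points. \emph{SIAM Journal on Discrete Mathematics}, 32(2):1229--1245, 2018.

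\bibitem{Lin2020}
J.~Lin. Nearly complete characterization of 2-agent deterministic strategyproof mechanisms for single facility location in $L_p$ space. In \emph{COCOA}, 2020. Revised version, arXiv:2011.13133.

\bibitem{Lindner2008}
T.~Lindner, K.~Nehring, and C.~Puppe. Allocating public goods via the midpoint rule. In \emph{9th International Meeting of the Society for Social Choice and Welfare}, 2008.

\bibitem{Moulin1980}
H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{Murota2003}
K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{Procaccia2009}
A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. In \emph{ACM Conference on Electronic Commerce}, pages 177--186, 2009.

\bibitem{Rockafellar1969}
R.~T. Rockafellar. The elementary vectors of a subspace of $\R^N$. In \emph{Combinatorial Mathematics and Its Applications}, pages 104--127. University of North Carolina Press, 1969.

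\bibitem{Tang2020}
P.~Tang, D.~Yu, and S.~Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. In \emph{ACM Conference on Economics and Computation}, 2020.

\bibitem{Zaslavsky1975}
T.~Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. \emph{Memoirs of the American Mathematical Society}, 154, 1975.

\bibitem{Ziegler1995}
G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\end{document}
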